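\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.82]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\DeclarePairedDelimiter\N{\|}{\|}
\newcommand\HH{\mathrm{H}}
\newcommand\T{\mathrm{T}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\wtd{\widetilde}
\newcommand\what{\widehat}
\newcommand\tO{\widetilde{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Riccati feedback for sparse systems with few inputs,\\ faster than matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
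\maketitle

\begin{abstract}
We study discrete-time and continuous-time algebraic Riccati equations of order $n$ that have a stabilizing solution at which the control weight is positive definite.
Suppose that the coefficients have $O(n)$ nonzero entries, that there are at most $\sqrt n$ inputs, and that a given condition bound and the inverse tolerance are polynomial in $n$.
We prove that a randomized algorithm computes the optimal feedback gain, and the product of the solution with a given vector, in $n^{2+(\omega-2)/(\omega-1)+o(1)}$ bit operations, where $\omega\in(2,3]$ is any admissible exponent of matrix multiplication.
This is below the cost $n^\omega$ of one dense matrix product, and it is $n^{5/2+o(1)}$ with classical multiplication.
The dependence on conditioning and accuracy is polylogarithmic.
The state matrix may be unstable and nonnormal, the state weight may be indefinite and of full rank, and the solution need not be close to a low-rank matrix.
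The proof expresses the solution through a corner of the inverse of a banded block-Toeplitz matrix, which a short block Krylov sequence determines.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{eq:dare}
A^{\HH}XA-X+Q-K_X^{\HH}R_XK_X=0,\qquad R_X=R+B^{\HH}XB,\quad K_X=R_X^{-1}(B^{\HH}XA+L^{\HH}),
\end{equation}
and its continuous-time counterpart (CARE)
\begin{equation}\label{eq:care}
A^{\HH}X+XA+Q-K_X^{\HH}R_XK_X=0,\qquad R_X=R,\quad K_X=R^{-1}(B^{\HH}X+L^{\HH}).
\end{equation}
Here $A\in\C^{n\times n}$, $B\in\C^{n\times m}$ with $1\le m\le n$, and $\Pi=\left[\begin{smallmatrix}Q&L\\L^{\HH}&R\end{smallmatrix}\right]$ is Hermitian.
The standard regulator problem has $Q=C^{\HH}C$, $L=0$ and $R=I$.
A Hermitian solution $X_\star$ is stabilizing if $A_\star=A-BK_\star$ is stable, where $K_\star=K_{X_\star}$ is the optimal feedback gain.
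Stability refers to the open unit disk for \eqref{eq:dare} and to the open left half plane for \eqref{eq:care}.
For large $n$ one asks for $K_\star$ and for products of $X_\star$ with vectors.

Write $R_\star=R_{X_\star}$. Let $H_\star$ solve $H_\star-A_\star^{\HH}H_\star A_\star=I$ in discrete time, and $A_\star^{\HH}H_\star+H_\star A_\star=-I$ in continuous time.
For $\kappa\ge2$ we call the equation \emph{$\kappa$-regular} if a stabilizing solution exists, $R_\star\succ0$, and
\[
\N{A},\ \N{B},\ \N{\Pi},\ \N{X_\star},\ \N{R_\star^{-1}},\ \N{H_\star}\le\kappa .
\]
The number $\N{H_\star}$ is the norm of the inverse of the linearized equation, so these are the usual ingredients of its condition number \cite{kenneyH}.
Every stabilizable and detectable regulator problem is $\kappa$-regular for some $\kappa$.
Let $\nu$ be $n$ plus the number of nonzero entries of $A$, $B$ and $\Pi$. If $Q=C^{\HH}C$, the entries of $C$ may be counted in place of those of $Q$.

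The available solvers fall into three groups:
\begin{enumerate}
\item dense methods, such as the Schur, sign function and doubling algorithms \cite{anderson,biniIM}, which cope well with large $\kappa$ but multiply, factorize or invert full matrices of order $n$;
\item methods that compress the solution, such as RADI, rational Krylov projection and Newton--ADI \cite{radi,comparison,simoncini} or hierarchical solvers \cite{masseiS}, which are fast when $X_\star$ or its off-diagonal blocks have low numerical rank;
\item methods that follow the Riccati recursion using products with $A$, such as the Chandrasekhar recursions \cite{morfSK} and the FFT-based Toeplitz-structured approximation (FTA) of Guo and Liang \cite{guoL}, whose cost grows with the horizon and hence, in the worst case, like a power of $\kappa$.
\end{enumerate}
Guo and Liang wrote the $t$-th iterate of the recursion in terms of a Krylov matrix and a block-Toeplitz matrix.
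Their goal was a large-scale solver that needs no stability of $A$, no shift strategy and no work of cubic order, and they asked how far the recursion can be accelerated.
To our knowledge, however, no worst-case bit complexity below that of the dense methods is known for sparse equations with $\kappa=n^{O(1)}$, even when $B$ and $C$ have rank one.

We give such a bound. For every $\kappa$-regular equation with $\kappa$ known, and every integer $s$ with $m\le s\le n$, a randomized algorithm computes $K_\star$ and the product of $X_\star$ with $s$ vectors to accuracy $\eps$ in
\begin{equation}\label{eq:main}
\Big(\frac{n^2\nu}{s}+n^2s^{\omega-2}\Big)\cdot n^{o(1)}\log^{O(1)}\frac{\kappa}{\eps}
\end{equation}
bit operations (Theorems~\ref{thm:dare} and~\ref{thm:care}).
For $\kappa,\eps^{-1}\le n^{O(1)}$, a suitable $s$ makes this smaller than $n^\omega$ by a power of $n$ whenever $\nu\le n^{\omega-1-\delta}$ and $m\le n^{1-\delta}$ for a fixed $\delta>0$.
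If $\nu=O(n)$ and $m\le\sqrt n$, the exponent is $2+\frac{\omega-2}{\omega-1}$.
It equals $5/2$ for classical multiplication, and it approaches $11/5$ under the bound $9/4$ of the preprint \cite{openai}.
The algorithm uses $A$ only through products with $A$ and $A^{\HH}$.

The idea is to separate the length of the Krylov sequence from the horizon, which coincide in \cite{guoL}.
We perturb the system slightly and add very weak random inputs, so that it has $s$ inputs and can be steered to zero in $d=n/s$ steps.
Every finite trajectory from the origin is then a combination of translates of $s$ short trajectories.
In this basis the Toeplitz matrix is banded, it is determined by $O(d)$ block Krylov steps, and its condition number is exponential only in $d$, whatever the horizon and the spectrum of $A$.
A long horizon is then reached by doubling the Toeplitz matrix alone.

Several ingredients come from earlier work.
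The Toeplitz operator formula for $X_\star$ belongs to the Popov function approach \cite{ionescuOW}, and \cite{guoL} turned it into a large-scale method.
Our short trajectories form a polynomial matrix fraction description, as in classical polynomial control theory \cite{kailath,kucera}.
Doubling banded Toeplitz matrices at bounded displacement rank is due to Bini and Meini \cite{biniM}.
The trade-off between block size and word length is that of Peng and Vempala \cite{pengV} for sparse linear systems, built on \cite{eberly} and sharpened by Nie \cite{nie}, whose exponent we obtain.
Kelner \cite{kelner} has since solved a single linear system in $n\nu$ bit operations up to logarithmic factors. This does not directly carry over, because one Riccati product can encode $n$ differently shifted systems (Example~\ref{eg:shifts}).
What is new here is the reduction of the Riccati equation to a banded Toeplitz problem with controlled conditioning, and the resulting complexity bound.

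Section~\ref{sec:prelim} states the lemmas on Toeplitz and Krylov matrices, with proofs in Appendices~\ref{app:toeplitz} and~\ref{app:krylov}.
Section~\ref{sec:dare} derives the closed form and the algorithm for DAREs, and Section~\ref{sec:care} transfers them to CAREs.
Section~\ref{sec:examples} illustrates the scope of the result, and Section~\ref{sec:conclusion} lists its limits.

\textbf{Notation.}
We write $X^{\T}$, $X^{\HH}$, $\N{X}$ and $\N{X}_{\mathrm F}$ for the transpose, conjugate transpose, spectral norm and Frobenius norm, and $\preceq$ for the semidefinite order.
Sequences carry the square-sum norm.
The letter $c$ denotes absolute constants that may differ between occurrences.
We put $\ell=\log_2(n\kappa/\eps)$, and $\tO(f)$ means $f\cdot n^{o(1)}\ell^{O(1)}$.
Input entries are binary numbers with $O(\ell)$ bits.
All arithmetic is in fixed point, and one operation on $b$-bit numbers costs $b\log^{O(1)}b$ bit operations.
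An exponent $\omega\in(2,3]$ is \emph{admissible} if integer matrices of order $s$ with $b$-bit entries can be multiplied with $O(s^\omega)$ operations on $O(b+\log s)$-bit integers.
This holds for $\omega=3$ and for any $\omega$ above the exponent of matrix multiplication over $\C$, which equals that over $\mathbb Q$ \cite[Chapter~15]{bcs}.
One admissible $\omega$ is fixed throughout.

\section{Preliminary}\label{sec:prelim}

Matrices in this section are partitioned into block rows of height $s$.
Let $Z$ be the block down-shift, and let $\mathcal L(G)$ be the lower triangular block-Toeplitz matrix with first block column $G$.
For $M$ of order $ps$ put $\nabla M=M-ZMZ^{\HH}$. Then \cite{kailathS}
\begin{equation}\label{eq:generator}
\nabla M=GH^{\HH}\iff M=\sum_{k=0}^{p-1}Z^kGH^{\HH}(Z^{\HH})^k=\mathcal L(G)\mathcal L(H)^{\HH}.
\end{equation}
The pair $(G,H)$ is a \emph{generator}, and we call $M$ \emph{Toeplitz-like} if it is given by a generator with $O(s)$ columns.
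By \eqref{eq:generator} and the FFT, such a matrix can be multiplied by $O(s)$ vectors in $O(ps^\omega\log 2p)$ operations.
A block-Toeplitz matrix is Toeplitz-like, since its displacement consists of its first block row and column.

\begin{lemma}\label{lm:solve}
Let $M$ be nonsingular and Toeplitz-like of order $N=ps\ge2$, and let $U$ have $O(s)$ columns.
Suppose that $N$ and the norms of the generator, of $U$ and of $M^{-1}$ are at most $2^b$.
Then $M^{-1}U$ can be computed within $2^{-b}$ by $ps^\omega\log^{O(1)}N$ operations on $O(b\log^2N)$-bit numbers.
\end{lemma}

From now on $n=sd$, and $[M]_n$ is the leading $n\times n$ submatrix of $M$.

\begin{lemma}\label{lm:corner}
Let $\Phi_j=\Phi_{-j}^{\HH}\in\C^{s\times s}$ vanish for $|j|>d$, and let $b\ge\log_2(4n)$.
Suppose that $T_t=[\Phi_{i-j}]_{i,j=0}^{t-1}$ satisfies $2^{-b}I\preceq T_t\preceq2^bI$ for all $t$.
If $t=2^kd$ with $k\ge1$, and $U\in\C^{n\times s}$ has norm at most $2^b$, then $[T_t^{-1}]_nU$ can be computed within $2^{-b}$ by $kds^\omega\log^{O(1)}n$ operations on $O(kb\log^2n)$-bit numbers.
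\end{lemma}

We also need the square block Krylov matrix
\[
\Upsilon(A,B)=\begin{bmatrix}A^{d-1}B&\cdots&AB&B\end{bmatrix}\in\C^{n\times n},\qquad B\in\C^{n\times s}.
\]
Call $A$ \emph{$\Theta$-separated} if $\N A\le\Theta$, any two of its $n$ eigenvalues are at distance at least $1/\Theta$, and it has an eigenvector matrix with condition number at most $\Theta$.
The following result of Shah, Srivastava and Zeng produces such matrices.

\begin{lemma}[{\cite[Theorem~1.1]{ssz}}]\label{lm:shatter}
Let $M\in\C^{n\times n}$ and $[\log n\cdot\log(2\N M+n)]^3\le n\rho\le n^{1/2}$, and put $k=\lceil3\log n/(2\log(n\rho))\rceil$.
Let $\Delta$ have independent entries, each a standard complex Gaussian with probability $\rho$ and zero otherwise.
Except with probability $O(n^{-k})$, the matrix $M+\Delta$ has eigenvector condition number less than $(2\N M+n)^{15k}$ and minimum eigenvalue gap greater than $(2\N M+n)^{-15k}$.
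\end{lemma}

\begin{lemma}\label{lm:krylov}
For all sufficiently large $n=sd$ there are a number $\Theta_n\le\exp(n^{o(1)})$ and an explicit random matrix $\Omega\in\C^{n\times s}$ with the following properties.
\begin{enumerate}
\item $\Omega$ is specified by $n^{1+o(1)}$ random indices and Gaussians, and products of $\Omega$ and $\Omega^{\HH}$ with a vector take $n^{1+o(1)}$ operations by the FFT.
\item Let $\Theta\ge\Theta_n$, let $A$ be $\Theta$-separated, and let $\N{B_0}\le\Theta$. With probability at least $0.96$,
\[
\N\Omega\le n^3\quad\text{and}\quad\N{\Upsilon(A,B_0+\Omega)^{-1}}\le\Theta^{cd}.
\]
\end{enumerate}
\end{lemma}

Bounds of this type were proved in \cite{pengV,nie,chen} for real matrices and centered random blocks.
We need complex nonnormal $A$, a nonzero mean $B_0$, and fast products for every block size.

\section{DARE}\label{sec:dare}

The standing assumption of this section is
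\[
\fbox{the DARE \eqref{eq:dare} is $\kappa$-regular.}
\]
After replacing $\kappa$ by a fixed power of itself, we may assume that it also bounds $\N{R_\star}$, $\N{K_\star}$ and $\N{A_\star}$.
We also assume $0<\eps\le1/(2\kappa)$. These changes alter $\ell$ by a constant factor only.
Comparing blocks shows that \eqref{eq:dare} at $X_\star$, together with the formulas for $R_\star$ and $K_\star$, is equivalent to
\begin{equation}\label{eq:square}
\begin{bmatrix}x\\u\end{bmatrix}^{\HH}\Pi\begin{bmatrix}x\\u\end{bmatrix}
+(Ax+Bu)^{\HH}X_\star(Ax+Bu)-x^{\HH}X_\star x=(u+K_\star x)^{\HH}R_\star(u+K_\star x)
\quad\text{for all }x,u.
\end{equation}

\subsection{In the trajectory view}

Let $\wtd A,\wtd B$ and a Hermitian $\wtd\Pi$ be within $\eta$ of $A,B,\Pi$ in norm.
A \emph{finite trajectory} is a sequence $w_k=(x_k,u_k)$, $k\ge0$, that satisfies $x_{k+1}=\wtd Ax_k+\wtd Bu_k$ and has finitely many nonzero terms.
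Its cost and its deviation from the optimal feedback are
\[
J(w)=\sum_kw_k^{\HH}\wtd\Pi w_k,\qquad v_k=u_k+K_\star x_k .
\]
The next lemma compares the perturbed cost directly with the unperturbed solution.

\begin{lemma}\label{lm:cost}
There is an absolute constant $c_0$ such that the following holds for $\eta=\eps\kappa^{-c_0}$.
The matrix $\wtd A_\star=\wtd A-\wtd BK_\star$ satisfies $\N{\wtd A_\star^k}\le\sqrt\kappa\,e^{-k/(4\kappa)}$, and every finite trajectory satisfies
\begin{gather}
\N w^2\le\kappa^c\big(\N{x_0}^2+\N v^2\big),\label{eq:size}\\
\Big|J(w)-x_0^{\HH}X_\star x_0-\sum_kv_k^{\HH}R_\star v_k\Big|\le\eps\big(\N{x_0}^2+\N v^2\big).\label{eq:cost}
\end{gather}
\end{lemma}
\begin{proof}
We have $\N{\wtd A_\star-A_\star}\le(1+\kappa)\eta$ and $I\preceq H_\star\preceq\kappa I$. For large $c_0$ this gives
\[
\wtd A_\star^{\HH}H_\star\wtd A_\star\preceq H_\star-\tfrac12I\preceq\big(1-\tfrac1{2\kappa}\big)H_\star,
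\]
which proves the bound on the powers.
Since $x_{k+1}=\wtd A_\star x_k+\wtd Bv_k$ and $u_k=v_k-K_\star x_k$, Young's convolution inequality gives \eqref{eq:size}, with $c$ independent of $c_0$.

Replacing $A,B,\Pi$ by $\wtd A,\wtd B,\wtd\Pi$ changes the left side of \eqref{eq:square} at $(x_k,u_k)$ by at most $\kappa^c\eta\N{w_k}^2$.
Sum over $k$. The terms $x_{k+1}^{\HH}X_\star x_{k+1}-x_k^{\HH}X_\star x_k$ add up to $-x_0^{\HH}X_\star x_0$, so the left side of \eqref{eq:cost} is at most $\kappa^c\eta\N w^2$.
Now use \eqref{eq:size} and take $c_0$ large.
\end{proof}

\subsection{In the matrix view}

Suppose now that $m=s$, $n=sd$, and that $\Upsilon=\Upsilon(\wtd A,\wtd B)$ is nonsingular.
We single out two kinds of finite trajectories.

First, from any $x_0=x$, the inputs $(u_0,\dots,u_{d-1})=-\Upsilon^{-1}\wtd A^dx$ lead to $x_d=0$.
Continue with zero inputs and write this trajectory as $w_k=E_kx$. Then $E_k=0$ for $k\ge d$.

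Second, define
\begin{equation}\label{eq:pulse}
M_0=I_s,\qquad\begin{bmatrix}M_1\\\vdots\\M_d\end{bmatrix}=-\Upsilon^{-1}\wtd A^d\wtd B,\qquad
W_0=0,\quad W_{k+1}=\wtd AW_k+\wtd BM_k,\qquad F_k=\begin{bmatrix}W_k\\M_k\end{bmatrix}.
\end{equation}
Then $W_{d+1}=0$, and we set $M_k$, $W_k$ and $F_k$ to zero outside $0\le k\le d$.
Each column of $(F_k)$ is a trajectory that leaves the origin and returns to it. Put
\begin{equation}\label{eq:blocks}
P_o=\sum_kE_k^{\HH}\wtd\Pi E_k,\qquad
P_j=\sum_kE_k^{\HH}\wtd\Pi F_{k-j},\qquad
\Phi_j=\sum_kF_k^{\HH}\wtd\Pi F_{k+j}.
\end{equation}
Thus $P_j=0$ for $j\ge d$ and $\Phi_j=0$ for $|j|>d$.
Write $P=\begin{bmatrix}P_0&\cdots&P_{d-1}\end{bmatrix}\in\C^{n\times n}$ and $T_t=[\Phi_{i-j}]_{i,j=0}^{t-1}$.

\begin{theorem}\label{thm:closed}
Let $\eta$ be as in Lemma~\ref{lm:cost}, and suppose $\N{\Upsilon^{-1}}\le2^b$ with $b\ge d\ell$. Then
\begin{equation}\label{eq:Tbounds}
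2^{-cb}I\preceq T_t\preceq2^{cb}I\qquad\text{for all }t\ge1,
\end{equation}
and for all $t\ge c\kappa b$ the matrix
\begin{equation}\label{eq:closed}
\what X_t=P_o-P\,[T_t^{-1}]_n\,P^{\HH}
\end{equation}
satisfies $\N{\what X_t-X_\star}\le2\eps$.
\end{theorem}
\begin{proof}
We first show that the trajectories with $x_0=x$ and $w_k=0$ for $k\ge t+d$ are exactly
\begin{equation}\label{eq:param}
w_k=E_kx+\sum_{j=0}^{t-1}F_{k-j}\zeta_j,\qquad\zeta_0,\dots,\zeta_{t-1}\in\C^s .
\end{equation}
Each sequence \eqref{eq:param} is such a trajectory.
Conversely, given such a trajectory, use $M_0=I$ to choose $\zeta_0,\dots,\zeta_{t-1}$ successively so that \eqref{eq:param} reproduces $u_0,\dots,u_{t-1}$.
The difference of the two trajectories has $x_t=0$ and $x_{t+d}=0$.
Its inputs $(u_t,\dots,u_{t+d-1})$ therefore lie in the kernel of $\Upsilon$, and the difference vanishes.
By \eqref{eq:blocks}, the cost of \eqref{eq:param} is
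\begin{equation}\label{eq:quadratic}
J(w)=x^{\HH}P_ox+2\operatorname{Re}\sum_{j=0}^{t-1}x^{\HH}P_j\zeta_j+\zeta^{\HH}T_t\zeta .
\end{equation}

Next we prove \eqref{eq:Tbounds}.
Since $\N{\wtd A},\N{\wtd B},\N{\wtd\Pi}\le2^\ell$, all $E_k$, $F_k$ and $\Phi_j$ have norm at most $2^{cb}$. The upper bound follows from $\N{T_t}\le\sum_j\N{\Phi_j}$.
Let $Y$ be the first block row of $\Upsilon^{-1}$, so that $Y\wtd A^{d-1}\wtd B=I$ and $Y\wtd A^i\wtd B=0$ for $0\le i<d-1$.
From $W_k=\sum_{i<k}\wtd A^{k-1-i}\wtd BM_i$ we get $YW_d=I$ and $YW_k=0$ for $k\ne d$.
Hence for $x=0$ in \eqref{eq:param} we have $\zeta_j=Yx_{j+d}$, and so $\N\zeta\le2^b\N w$.
As $R_\star\succeq\kappa^{-1}I$ and $\eps\le1/(2\kappa)$, Lemma~\ref{lm:cost} gives
\[
\zeta^{\HH}T_t\zeta=J(w)\ge\frac{\N v^2}{2\kappa}\ge\kappa^{-c}\N w^2\ge2^{-cb}\N\zeta^2 .
\]

For $t\ge d$, the minimum of \eqref{eq:quadratic} over $\zeta$ is therefore $x^{\HH}\what X_tx$.
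By \eqref{eq:cost}, every finite trajectory from $x$ costs at least $x^{\HH}X_\star x-\eps\N x^2$. Thus $\what X_t\succeq X_\star-\eps I$.
For the opposite bound, apply $u_k=-K_\star x_k$ for $k<t$ and then continue with $w_{t+k}=E_kx_t$.
This trajectory vanishes for $k\ge t+d$.
It has $v_k=0$ for $k<t$ and $x_t=\wtd A_\star^tx$, so $\N v\le2^{cb}e^{-t/(4\kappa)}\N x$.
For $t\ge c\kappa b$ with $c$ large, \eqref{eq:cost} bounds its cost by
\[
x^{\HH}X_\star x+\eps\N x^2+(\kappa+\eps)\N v^2\le x^{\HH}X_\star x+2\eps\N x^2 .\qedhere
\]
\end{proof}

\begin{remark}
The closed form of \cite{guoL} uses the inputs as coordinates. Its Toeplitz matrix contains $CA^jB$ for $j\le t-2$, and these blocks can grow exponentially in $t$ when $A$ is unstable.
The bounds \eqref{eq:Tbounds} do not depend on $t$, so the horizon can be a large power of $n$ while the word length stays near $d$.
\end{remark}

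\subsection{Efficient method}

Two paddings bring a general equation to the required shape.
We add inputs by passing to $\begin{bmatrix}B&0\end{bmatrix}$ and $\diag(\Pi,I)$, which leaves $X_\star$ unchanged.
We add states by bordering $A,B,Q,L$ with zeros, which replaces $X_\star$ by $\diag(X_\star,0)$ and $H_\star$ by $\diag(H_\star,I)$.
Both preserve $\kappa$-regularity.
At the price of a factor $\tO(1)$ in $n$ and $\nu$, we may thus assume that
\begin{equation}\label{eq:pad}
m=s,\qquad n=sd,\qquad n\ge\log_2^{14}(\kappa/\eps),\qquad n\text{ exceeds a large absolute constant}.
\end{equation}

None of $P_o$, $P$ and $\Upsilon^{-1}$ is formed. To apply $\Upsilon^{-1}$ we use a second random block $\Omega'$, as in \cite{eberly,pengV}:
\begin{equation}\label{eq:VU}
V=\begin{bmatrix}\Omega'&\wtd A^{\HH}\Omega'&\cdots&(\wtd A^{\HH})^{d-1}\Omega'\end{bmatrix}^{\HH},\qquad
V\Upsilon=\big[\Omega'^{\HH}\wtd A^{d-1+i-j}\wtd B\big]_{i,j=0}^{d-1},\qquad
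\Upsilon^{-1}=(V\Upsilon)^{-1}V .
\end{equation}
The matrix $V\Upsilon$ is block-Toeplitz.
Let $\mathcal S$ map $(x_0,u_0,\dots,u_{2d})$ to $(w_0,\dots,w_{2d})$ by running the system, and put
\[
\Sigma=\mathcal S^{\HH}(I_{2d+1}\otimes\wtd\Pi)\mathcal S,\qquad
D_0=\begin{bmatrix}I_n\\-\Upsilon^{-1}\wtd A^d\\0\end{bmatrix},\qquad
D_1=\begin{bmatrix}0\\ [M_{k-j}]_{0\le k\le2d,\ 0\le j\le d}\end{bmatrix}.
\]
Then $\mathcal SD_0=[E_k]_k$ and $\mathcal SD_1=[F_{k-j}]_{k,j}$, so
\begin{equation}\label{eq:apply}
P_o=D_0^{\HH}\Sigma D_0,\qquad\begin{bmatrix}P&0\end{bmatrix}=D_0^{\HH}\Sigma D_1,\qquad T_{d+1}=D_1^{\HH}\Sigma D_1 .
\end{equation}
The weight $Q$ enters only through products with vectors, so its rank plays no role.

\begin{algorithm}[h]
\caption{Krylov--Toeplitz doubling for DAREs}\label{alg:ktd}
\begin{algorithmic}[1]
\REQUIRE $A,B,\Pi,\kappa,\eps,s$ satisfying \eqref{eq:pad}, and $U\in\C^{n\times s}$ with $\N U\le1$.
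\STATE Put $\eta'=\eta/n^4$. Independently draw $\Delta$ as in Lemma~\ref{lm:shatter}, with $n\rho=(c\ell\log n)^3$, and $\Omega,\Omega'$ as in Lemma~\ref{lm:krylov}.
\STATE Define implicitly $\wtd A=A+\eta'\Delta$, $\wtd B=B+\eta'\Omega$ and $\wtd\Pi=\Pi$.
\STATE Compute the blocks $\Omega'^{\HH}\wtd A^j\wtd B$, $0\le j\le2d-2$, of $V\Upsilon$.
\STATE Compute $M_1,\dots,M_d$ from \eqref{eq:pulse} and \eqref{eq:VU}.
\STATE Use \eqref{eq:apply} to compute $P_oU$, $P^{\HH}U$, and the first block column $\Phi_0,\dots,\Phi_d$ of $T_{d+1}$.
\STATE Take the least $t=2^kd\ge c\kappa b$, with $b$ from \eqref{eq:b}. Compute $U'=[T_t^{-1}]_nP^{\HH}U$ by Lemma~\ref{lm:corner}.
\ENSURE $P_oU-PU'$, an approximation of $X_\star U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dare}
Let the DARE \eqref{eq:dare} be $\kappa$-regular with $\kappa$ given. Let $0<\eps\le1/2$, $m\le s\le n$, and $U\in\C^{n\times s}$ with $\N U\le1$.
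A randomized algorithm computes matrices $\what Y$ and $\what K$ such that, with probability at least $0.9$,
\[
\N{\what Y-X_\star U}\le\eps,\qquad\N{\what K-K_\star}\le\eps,\qquad A-B\what K\text{ is stable}.
\]
It performs $\tO(n\nu+ns^{\omega-1})$ operations on numbers with $\tO(n/s)$ bits. Its bit complexity is therefore \eqref{eq:main}.
\end{theorem}
\begin{proof}
We pad the problem and run Algorithm~\ref{alg:ktd}.

\emph{The random choices.}
For $M=A/\eta'$ we have $\log(2\N M+n)=O(\ell)$, and $\ell=O(n^{1/14})$ by \eqref{eq:pad}. So the chosen $\rho$ is permitted in Lemma~\ref{lm:shatter}. Put
\begin{equation}\label{eq:b}
\Theta=\max\{\Theta_n,2^{c\ell\log n}\},\qquad b=\lceil cd\log_2\Theta\rceil=\tO(d).
\end{equation}
By that lemma, $\wtd A=\eta'(M+\Delta)$ has the eigenvalue gaps and eigenvector conditioning of a $\Theta$-separated matrix, except with probability $0.01$.
By Markov's inequality, $\N\Delta\le n^3$ and $\Delta$ has at most $200\rho n^2=\tO(n)$ nonzero entries, except with probability $0.01$.
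On these events $\wtd A$ and $\wtd A^{\HH}$ are $\Theta$-separated.
Conditionally on $\Delta$, apply Lemma~\ref{lm:krylov} to $(\wtd A,B/\eta',\Omega)$ and to $(\wtd A^{\HH},0,\Omega')$.
Altogether, with probability at least $0.9$,
\[
\N{\wtd A-A},\ \N{\wtd B-B}\le\eta/2,\qquad\N{\Upsilon^{-1}},\ \N{V^{-1}}\le2^b .
\]
We assume this from now on. A run that exceeds its budget of time or word length is stopped.
By Theorem~\ref{thm:closed}, the output in exact arithmetic is $\what X_tU$, which is within $2\eps$ of $X_\star U$.

\emph{The number of operations.}
A product of a vector with $\wtd A$, $\wtd B$, $\wtd\Pi$, $\Omega'$ or an adjoint of these costs $\tO(\nu)$.
A product with $\wtd A^d$, $V$ or their adjoints takes $O(d)$ such products, by Horner's rule.
So does a product with $\Sigma$, by one forward sweep of the system and one backward sweep of its adjoint.
For $s$ vectors each of these costs $\tO(sd\nu)=\tO(n\nu)$, as does Step~3.

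By \eqref{eq:VU} and Lemma~\ref{lm:solve}, applying $\Upsilon^{-1}$ or its adjoint to $s$ vectors costs $\tO(n\nu+ds^\omega)$, and the same then holds for $D_0$ and $D_0^{\HH}$.
The block-Toeplitz matrix in $D_1$ and its adjoint are applied by the FFT at cost $\tO(ds^\omega)$.
Steps~4 and~5 and the output consist of a bounded number of these products.
In Step~6 we have $k=O(\ell)$, so the cost is $\tO(ds^\omega)$ by \eqref{eq:Tbounds} and Lemma~\ref{lm:corner}.
Finally, $ds^\omega=ns^{\omega-1}$.

\emph{The word length.}
Suppose that the Gaussians and the roots of unity are rounded, and that every product and solve is carried out, with absolute error at most $\delta\le2^{-cb}$.
Outside Step~6, each computed quantity passes through $O(d)$ factors of norm $2^{O(\ell)}$ and a bounded number of factors of norm $2^{O(b)}$.
The latter include $(V\Upsilon)^{-1}$, whose norm is at most $2^{2b}$, and $D_1$. Errors in the blocks defining them are amplified by at most $2^{O(b)}$.
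Since $d\ell\le b$, all these quantities have error at most $2^{O(b)}\delta$.

Symmetrize the computed $\Phi_0$ and define $\Phi_{-j}$ by conjugate transposition.
The computed blocks then define Hermitian banded block-Toeplitz matrices within $(2d+1)2^{O(b)}\delta$ of $T_t$, uniformly in $t$.
They satisfy \eqref{eq:Tbounds} up to a factor $2$, so Lemma~\ref{lm:corner} applies to them, and their inverses are within $2^{O(b)}\delta$ of $T_t^{-1}$.
Hence some $\delta=2^{-O(b)}$ makes the total rounding error at most $\eps$.
By Lemmas~\ref{lm:solve} and~\ref{lm:corner}, words of $O(kb\log^2n)=\tO(n/s)$ bits suffice.

\emph{The gain.}
We have obtained $X_\star U$ within $3\eps$. The same random choices serve for $U=B/\kappa$.
From $X_\star B$ we evaluate the formula for $K_\star$ in \eqref{eq:dare} with $\tO(m\nu+nm^{\omega-1})$ operations, and errors grow by a factor at most $\kappa^c$.
Running everything with $\eps\kappa^{-c}$ in place of $\eps$ gives both error bounds.
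It also gives $(A-B\what K)^{\HH}H_\star(A-B\what K)\preceq H_\star-\frac12I$, so $A-B\what K$ is stable.
\end{proof}

\begin{remark}\label{rk:inexact}
The random perturbation uses only half of the allowance $\eta$.
The proof for $X_\star U$ therefore remains valid if Algorithm~\ref{alg:ktd} is given, in place of $A,B,\Pi$, a triple within $\eta/2$ of them with Hermitian weight, provided its members and their adjoints can be applied to a vector to working accuracy in $\tO(\nu)$ operations.
\end{remark}

\paragraph{Parameter and output}
The block size $s$ is the only free parameter, and any upper bound $\kappa$ may be used.
The successful event does not depend on $U$, so one draw serves for any number of products.
Repetition and entrywise medians reduce the failure probability exponentially.

\paragraph{Time complexity}
Three choices of $s$ are of interest.
\begin{enumerate}
\item Let $\nu\le n^{\omega-1}$ and $m\le\nu^{1/(\omega-1)}$. Then $s=\lceil\nu^{1/(\omega-1)}\rceil$ gives $\tO\big(n^2\nu^{(\omega-2)/(\omega-1)}\big)$ bit operations. The condition on $m$ always holds if $m\le\sqrt n$.
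\item Let $\nu\le n^{\omega-1-\delta}$ and $m\le n^{1-\delta}$. Then $s=\lceil n^{1-\delta/2}\rceil$ gives $\tO\big(n^{\omega-\delta(\omega-2)/2}\big)$ bit operations.
\item If only arithmetic operations are counted, $s=m$ gives $\tO(n\nu+nm^{\omega-1})$, on words of $\tO(n/m)$ bits. This is $\tO(n^2)$ for $\nu=O(n)$ and $m\le\sqrt n$.
\end{enumerate}

\paragraph{Space complexity}
The structured matrices occupy $\tO(ns)$ words, and applying $\Sigma$ to one vector at a time takes $O(nd)$ more.
For $s\ge\sqrt n$ this amounts to $\tO(n^2)$ bits.

\section{CARE}\label{sec:care}

The standing assumption is now
\[
\fbox{the CARE \eqref{eq:care} is $\kappa$-regular.}
\]
We pass to a DARE by the usual Cayley transformation \cite{biniIM}.
In the FTA its parameter governs the speed of convergence, and each step needs a shifted linear solve.
Here a large parameter costs only a logarithmic factor, so we can take it large enough for a short Neumann series to replace the solve.

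\begin{theorem}\label{thm:care}
Theorem~\ref{thm:dare} holds with the CARE \eqref{eq:care} in place of the DARE \eqref{eq:dare}.
\end{theorem}
\begin{proof}
Enlarge $\kappa$ polynomially so that it is a power of two and also bounds $\N{K_\star}$ and $\N{A_\star}$.
Let $\gamma=8\kappa^2$ and $S=(\gamma I-A)^{-1}$, so that $\N S\le2/\gamma$. Define
\[
A_\gamma=2\gamma S-I,\qquad B_\gamma=\sqrt{2\gamma}\,SB,\qquad
\Pi_\gamma=\begin{bmatrix}\sqrt{2\gamma}\,S&SB\\0&I\end{bmatrix}^{\HH}\Pi\begin{bmatrix}\sqrt{2\gamma}\,S&SB\\0&I\end{bmatrix}.
\]
Given $y$ and $u$, put $x=S(\sqrt{2\gamma}\,y+Bu)$, $\dot x=Ax+Bu$ and $y_+=A_\gamma y+B_\gamma u$.
Then $y=(\gamma x-\dot x)/\sqrt{2\gamma}$ and $y_+=(\gamma x+\dot x)/\sqrt{2\gamma}$. Hence every Hermitian $X$ satisfies
\begin{equation}\label{eq:cayley}
y_+^{\HH}Xy_+-y^{\HH}Xy=2\operatorname{Re}(x^{\HH}X\dot x).
\end{equation}
With $X=X_\star$, the CARE and \eqref{eq:cayley} give
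\[
\begin{bmatrix}y\\u\end{bmatrix}^{\HH}\Pi_\gamma\begin{bmatrix}y\\u\end{bmatrix}+y_+^{\HH}X_\star y_+-y^{\HH}X_\star y
=(u+K_\star x)^{\HH}R(u+K_\star x)=(u+K_\gamma y)^{\HH}R_\gamma(u+K_\gamma y),
\]
where $D=I+K_\star SB$, $R_\gamma=D^{\HH}RD$ and $K_\gamma=\sqrt{2\gamma}\,D^{-1}K_\star S$.
Here $\N{D-I}\le1/4$, so $R_\gamma\succ0$ and $\N{R_\gamma^{-1}}\le2\kappa$.
This is \eqref{eq:square} for the triple $(A_\gamma,B_\gamma,\Pi_\gamma)$, so $X_\star$ solves its DARE with gain $K_\gamma$.

If $u=-K_\gamma y$, then $u=-K_\star x$, so $\dot x=A_\star x$ and $\N y\le\sqrt{2\gamma}\N x$.
Taking $X=H_\star$ in \eqref{eq:cayley} yields
\[
y_+^{\HH}H_\star y_+-y^{\HH}H_\star y=-\N x^2\le-\N y^2/(2\gamma).
\]
Thus $A_\gamma-B_\gamma K_\gamma$ is stable, and summing along its orbits bounds the solution of its Stein equation by $2\gamma H_\star$.
The new DARE is therefore $\kappa^c$-regular, with stabilizing solution $X_\star$.

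Replace $S$ by the first $O(\ell)$ terms of $\gamma^{-1}\sum_j(A/\gamma)^j$.
The resulting triple is as close to $(A_\gamma,B_\gamma,\Pi_\gamma)$ as Remark~\ref{rk:inexact} requires, and its members and their adjoints are applied in $O(\nu\ell)$ operations.
Algorithm~\ref{alg:ktd} thus delivers $X_\star U$ and $X_\star B$ within $\eps\kappa^{-c}$ at the stated cost, and \eqref{eq:care} gives $\what K$.
For $c$ large, $(A-B\what K)^{\HH}H_\star+H_\star(A-B\what K)\preceq-\frac12I$, so $A-B\what K$ is stable.
\end{proof}

\section{Examples and discussions}\label{sec:examples}

The following examples are analytical and indicate which problems the theorems cover.

\begin{example}[Light damping]
Take the standard DARE with $\N B,\N C\le1$ and $\N A\le1-\delta$.
The zero input shows $0\preceq X_\star\preceq\delta^{-1}I$.
The optimal input therefore has norm at most $\delta^{-1/2}\N{x_0}$, and the optimal state sequence has norm at most $2\delta^{-3/2}\N{x_0}$.
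So $\kappa=4\delta^{-3}$ is valid, and any damping $\delta=n^{-O(1)}$ costs only logarithmic factors.

This class guarantees neither a low-rank solution nor a short horizon.
Let $A$ be $1-\delta$ times a cyclic permutation with $\delta\le1/(4n)$, let $B=0$, and let $C$ be a coordinate row.
Then $X_\star$ is diagonal with all eigenvalues within a factor $2$ of each other, and the $t$-th Riccati iterate has relative error $(1-\delta)^{2t}$.
\end{example}

\begin{example}[Other weights]
Lyapunov and Stein equations with stable $A$ and any sparse Hermitian right-hand side are the case $B=0$.
Bernoulli equations are the case $Q=0$, $L=0$. For unstable $A$ they are not detectable, and the Riccati recursion started at zero stays at zero, yet the theorems apply whenever the stabilizing solution exists.
The bounded-real equation $A^{\HH}X+XA+C^{\HH}C+\theta^{-2}XBB^{\HH}X=0$ is \eqref{eq:care} for $-X$, with $Q=-C^{\HH}C$ and $R=\theta^2I$.
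\end{example}

\begin{example}[Many shifted systems]\label{eg:shifts}
Let $M$ be stable in continuous time and $D=\diag(z_1,\dots,z_n)$ with $\operatorname{Re}z_j>0$.
Let $\mathbf 1$ be the vector of ones, and consider the CARE of order $2n$ with $B=0$, $L=0$, $R=1$ and
\[
A=\begin{bmatrix}M&0\\0&-D^{\HH}\end{bmatrix},\qquad Q=\begin{bmatrix}0&g\mathbf 1^{\HH}\\\mathbf 1g^{\HH}&0\end{bmatrix}.
\]
The lower left block of $X_\star$ satisfies $DX_{21}-X_{21}M=\mathbf 1g^{\HH}$.
One product $X_\star\left[\begin{smallmatrix}f\\0\end{smallmatrix}\right]$ therefore contains all $n$ values $g^{\HH}(z_jI-M)^{-1}f$.
Computing them one at a time with the solver of \cite{kelner} would give a bound of order $n^2\nu$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For sparse, polynomially conditioned Riccati equations with few inputs, the optimal feedback can be computed in fewer bit operations than one dense matrix product.
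Neither the spectrum of $A$ nor the singular values of $X_\star$ enter, except through $\log\kappa$.

The result has several limits.
It is asymptotic, the algorithm uses long words, and we make no claim about its speed in practice.
The bit bound covers the gain and products with $X_\star$, and does not cover listing all $n^2$ entries.
An indefinite $R_\star$, as in dynamic games, is excluded, and no saving is obtained when $m$ is proportional to $n$.
We do not know whether $\tO(n\nu)$ bit operations suffice for a bounded number of inputs.

\appendix
\section{Displacement rank and Toeplitz solvers}\label{app:toeplitz}

Toeplitz-like matrices are closed under a bounded number of sums, adjoints, products and block assemblies, and the new generators can be written down without compression \cite{kailathS}.
Sums and adjoints are immediate.
If $e$ is the last block column of $I$, then $Z^{\HH}Z=I-ee^{\HH}$, and
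\[
\nabla(MM')=(\nabla M)M'+ZMZ^{\HH}(\nabla M')-(ZMe)(e^{\HH}M'Z^{\HH}).
\]
Placing $M$ as a block in a larger zero matrix adds to $\nabla M$ one block row and one block column, read off from the last block row and column of $M$.
Each construction takes a bounded number of products with $O(s)$ vectors.

\begin{proof}[Proof of Lemma~\ref{lm:solve}]
The recursion is that of Morf \cite{morf} and of Bitmead and Anderson \cite{bitmeadA}, and the error analysis follows the pattern of \cite{ddh}.

Passing to $M^{\HH}M$ and $M^{\HH}U$, we may assume $M\succ0$, with $b$ increased by a constant factor.
The lower triangular block-Toeplitz matrix $\Lambda=(I-Z)^{-1}(I+Z)$ satisfies
\begin{equation}\label{eq:lyap}
\Lambda M+M\Lambda^{\HH}=2(I-Z)^{-1}(\nabla M)(I-Z)^{-\HH}.
\end{equation}
The right side is Hermitian. Averaging its factored form with the adjoint writes it as $GJG^{\HH}$, where $G$ has $O(s)$ columns and $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.
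Append $U$ to $G$ and a zero block to $J$.
For this fixed $J$ and any $G$, the equation $\Lambda M+M\Lambda^{\HH}=GJG^{\HH}$ has a unique solution $M(G)$.
By \eqref{eq:lyap} and \eqref{eq:generator} it is Hermitian, Toeplitz-like and quadratic in $G$.
It suffices to compute $M(G)^{-1}G$ whenever $M(G)\succ0$.

Split the block indices into two halves.
The diagonal blocks of $\Lambda$ have the same form as $\Lambda$, so $M_{11}=M(G_1)$. Compute $Y_1=M_{11}^{-1}G_1$ recursively.
Let $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$ and $W=\begin{bmatrix}-M_{21}M_{11}^{-1}&I\end{bmatrix}$, so that $WM=\begin{bmatrix}0&S\end{bmatrix}$.
Multiplying the equation for $M$ by $W$ on the left and $W^{\HH}$ on the right gives
\[
S=M(G_2'),\qquad G_2'=G_2-M_{21}Y_1 .
\]
Compute $Y_2=S^{-1}G_2'$ recursively. Then
\[
M^{-1}G=\begin{bmatrix}Y_1-M_{11}^{-1}M_{12}Y_2\\Y_2\end{bmatrix},\qquad
\Lambda_{11}^{\HH}M_{11}^{-1}+M_{11}^{-1}\Lambda_{11}=Y_1JY_1^{\HH}.
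\]
The second identity, together with \eqref{eq:lyap} and \eqref{eq:generator} for $Z^{\HH}$ in place of $Z$, expresses $M_{11}^{-1}$ as a product of triangular block-Toeplitz matrices built from $Y_1$.
Thus a call on $p$ blocks makes two calls of half the size and $O(ps^\omega\log2p)$ further operations.
For $p=1$ we form $M=\frac12GJG^{\HH}$ and invert it by the same halving, with dense blocks.
This gives the operation count.

For the precision, consider a call with $N,\N M,\N{M^{-1}}\le\mu$, with $\max\{1,\N G\}\le g$, and with tolerance $\delta\le1$.
Give both recursive calls the tolerance $\delta'=\delta(\mu g)^{-c}$, and compute all products to that accuracy.
The computed $\what G_2'$ is within $2\mu\delta'$ of $G_2'$, and $\N{G_2'}\le(1+\mu^2)g$.
So $M(\what G_2')$ is Hermitian and within $(\mu g)^{O(1)}\delta'$ of $S$.
The eigenvalues of $M_{11}$ and $S$ lie in $[\mu^{-1},\mu]$.
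For $c$ large, both recursive calls therefore receive positive definite instances with parameters $2\mu$ and $\mu^3g$.
The assembled result has error at most $(\mu g)^{O(1)}\delta'\le\delta$.
The same argument covers the dense halving.
The total depth is $O(\log N)$. Throughout the recursion, therefore, $\log\mu=O(b)$, $\log g=O(b\log N)$ and $\log(1/\delta)=O(b\log^2N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:corner}]
For $t\ge2d$, let $\Gamma_t\in\C^{2n\times2n}$ be the principal submatrix of $T_t^{-1}$ on the first $d$ and last $d$ block indices.
Its eigenvalues lie in $[2^{-b},2^b]$, and $[\Gamma_t]_n=[T_t^{-1}]_n$.
Let $e_1,\dots,e_{2d}$ be the block columns of $I_{2n}$. We store only the four block columns
\begin{equation}\label{eq:four}
\Gamma_te_1,\qquad\Gamma_te_d,\qquad\Gamma_te_{d+1},\qquad\Gamma_te_{2d}.
\end{equation}

First we show that they determine a generator of $\Gamma_t$.
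Let $a$ and $z$ be the first and last block columns of $T_t^{-1}$. Let $\alpha$ be the first block of $a$ and $\beta$ the last block of $z$.
Block inversion gives
\[
T_t^{-1}=\diag(0,T_{t-1}^{-1})+a\alpha^{-1}a^{\HH}=\diag(T_{t-1}^{-1},0)+z\beta^{-1}z^{\HH}.
\]
Hence $\nabla(T_t^{-1})=a\alpha^{-1}a^{\HH}-Zz\beta^{-1}z^{\HH}Z^{\HH}$, which is the Gohberg--Heinig formula \cite{gohbergH}.
Every block index of $\Gamma_t$ other than $d+1$ has the same predecessor, if any, in $\Gamma_t$ as in $T_t^{-1}$.
So the Hermitian matrix
\[
D=\nabla\Gamma_t-(\Gamma_te_1)\alpha^{-1}(\Gamma_te_1)^{\HH}+(Z\Gamma_te_{2d})\beta^{-1}(Z\Gamma_te_{2d})^{\HH}
\]
vanishes outside block row and block column $d+1$.
With $e=e_{d+1}$ and $f=De$, this means $D=fe^{\HH}+ef^{\HH}-e(e^{\HH}f)e^{\HH}$.
Since $(\nabla\Gamma_t)e=\Gamma_te_{d+1}-Z\Gamma_te_d$, the block column $f$ is obtained from \eqref{eq:four}, and so is a generator of $\Gamma_t$.

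Next we double $t$.
The matrix $T_{2t}-\diag(T_t,T_t)$ couples only the last $d$ indices of the first half with the first $d$ indices of the second half. It does so through the block-Toeplitz matrix $\Psi=[\Phi_{d+i-j}]_{i,j=1}^d$. Put
\[
\Gamma=\diag(\Gamma_t,\Gamma_t),\qquad
\Xi=\begin{bmatrix}0&0&0&0\\0&0&\Psi^{\HH}&0\\0&\Psi&0&0\\0&0&0&0\end{bmatrix}\in\C^{4n\times4n}.
\]
The Schur complement of $T_{2t}$ onto the first $d$ and last $d$ indices of both halves is $\Gamma^{-1}+\Xi$.
Therefore $\Gamma_{2t}$ is the principal submatrix, on the first and fourth groups of indices, of
\[
(\Gamma^{-1}+\Xi)^{-1}=(I+\Gamma\Xi)^{-1}\Gamma .
\]
The matrix $I+\Gamma\Xi$ is Toeplitz-like, and its inverse $(\Gamma^{-1}+\Xi)^{-1}\Gamma^{-1}$ has norm at most $2^{2b}$.
One use of Lemma~\ref{lm:solve} thus yields the columns \eqref{eq:four} for $2t$.
The process starts from $\Gamma_{2d}=T_{2d}^{-1}$, again by Lemma~\ref{lm:solve}, and ends with a product by $\Gamma_t$.

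Finally, suppose that the columns \eqref{eq:four} are known within $\delta\le2^{-cb}$.
As $\N{\alpha^{-1}},\N{\beta^{-1}}\le2^b$, the computed generator defines a Toeplitz-like matrix within $2^{O(b)}\delta$ of $I+\Gamma\Xi$.
Solving with that matrix to tolerance $\delta$ gives the next four columns within $2^{O(b)}\delta$.
The constants are the same at every step, because the bounds on $T_t$ are uniform in $t$.
An initial tolerance $2^{-O(kb)}$ therefore suffices, and Lemma~\ref{lm:solve} gives the stated cost.
\end{proof}

\section{Random block Krylov matrices}\label{app:krylov}

We first construct $\Omega$.
Let $r=\lceil\sqrt{\log_2n}\,\rceil$ and $q=2^r$. Since $q^r\ge n$, we can label the coordinates of $\C^n$ by distinct multi-indices $\alpha\in\{0,\dots,q-1\}^r$.
Let $\mathbb G$ be the set of $r$-tuples of $2q$-th roots of unity, so that $|\mathbb G|=2^{r^2+r}=n^{1+o(1)}$.
For $z\in\mathbb G$ put $f_z=(z^\alpha)_\alpha\in\C^n$, and let $g_z\in\C^s$ consist of its first $s$ entries.
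Draw $N=\lceil c4^rn\log n\rceil=n^{1+o(1)}$ uniform pairs $(z_i,z_i')\in\mathbb G^2$ and standard complex Gaussians $\xi_i$, all independent, and set
\[
\Omega=\sum_{i=1}^N\xi_i\Omega_i,\qquad\Omega_i=f_{z_i}g_{z_i'}^{\T}.
\]
A product with $\Omega$ or $\Omega^{\HH}$ consists of two FFTs on $\mathbb G$ and a product with a matrix having at most $N$ nonzero entries.
This proves the first part of Lemma~\ref{lm:krylov}.
Put $\beta=q^{-2qr}/n$ and $\Theta_n=\max\{n^3,1/\beta\}\le\exp(n^{o(1)})$.

The next lemma is a quantitative form of the distance bound for product Reed--Solomon codes.

\begin{lemma}\label{lm:spread}
For every $Y\in\C^{s\times n}$, at least a fraction $4^{-r}$ of the pairs $(z,z')\in\mathbb G^2$ satisfy $|g_{z'}^{\T}Yf_z|\ge\beta\N Y_{\mathrm F}$.
\end{lemma}
\begin{proof}
Let $p$ be a univariate polynomial of degree less than $q$ whose largest coefficient has modulus $\mu>0$.
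Distinct $2q$-th roots of unity are at distance at least $2/q$.
So the Lagrange polynomials on any $q$ of them have coefficients of modulus at most $2^{q-1}(q/2)^{q-1}=q^{q-1}$.
Hence $|p|<q^{-q}\mu$ cannot hold at $q$ of these roots, and $|p|\ge q^{-q}\mu$ at more than half of them.

The expression $g_{z'}^{\T}Yf_z$ is a polynomial in $2r$ variables, of degree less than $q$ in each, with a coefficient of modulus at least $\N Y_{\mathrm F}/n$.
Fix the variables one at a time.
At each step, at least half of the choices leave a largest coefficient that is at least $q^{-q}$ times the previous one.
\end{proof}

\begin{proof}[Proof of the second part of Lemma~\ref{lm:krylov}]
As in \cite{nie}, we combine a uniform small-ball estimate with an expected log-determinant. Over $\C$ the second step reduces to an integration by parts.
Write $B=B_0+\Omega$, $\Upsilon=\Upsilon(A,B)$ and $\Upsilon_i=\Upsilon(A,\Omega_i)$.
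For $u\in\C^n$ and $w=(w_1,\dots,w_d)\in(\C^s)^d$ put
\[
Y(u,w)=\sum_{j=1}^dw_ju^{\HH}A^{d-j}\in\C^{s\times n},\qquad\text{so that}\quad u^{\HH}\Upsilon_iw=g_{z_i'}^{\T}Y(u,w)f_{z_i}.
\]

\emph{Step 1: the sampled pairs.}
For each $(z,z')\in\mathbb G^2$, the function $|g_{z'}^{\T}Y(u,w)f_z|^2-\beta^2\N{Y(u,w)}_{\mathrm F}^2$ is a real polynomial of degree at most $4$ in $4n$ real variables.
By Warren's theorem \cite{warren,pollackR}, $M\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDM/k)^k$ sign patterns in $\{-,0,+\}^M$.
Here this number is $n^{O(n)}$.
By Lemma~\ref{lm:spread}, each realized pattern is nonnegative on a fraction at least $4^{-r}$ of $\mathbb G^2$, and the sample misses that set with probability at most $\exp(-4^{-r}N)$.
For a large constant in $N$, a union bound shows that with probability at least $0.99$,
\begin{equation}\label{eq:sample}
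\sum_{i=1}^N|u^{\HH}\Upsilon_iw|^2\ge\beta^2\N{Y(u,w)}_{\mathrm F}^2\qquad\text{for all }u,w .
\end{equation}
Fix such a sample. Only $\xi$ is random from now on.

\emph{Step 2: a quantitative Hautus test.}
We have $\N\Omega\le n\sum_i|\xi_i|\le100nN\le n^3$, except with probability $0.01$.
Write $A=S\diag(\lambda_j)S^{-1}$ with $\N S=1$ and $\N{S^{-1}}\le\Theta$, and let $a$ be the first column of $S^{-1}B$.
Apply \eqref{eq:sample} with $u^{\HH}$ the $j$-th row of $S^{-1}$, which has norm at least $1$, with $w_d$ the first coordinate vector, and with the other blocks of $w$ zero.
This shows that $a_j$ is a complex Gaussian of variance at least $\beta^2$.
Hence, except with probability $0.01$, all $|a_j|\ge\beta/(10\sqrt n)\ge\Theta^{-2}$.
Let $\mathcal E$ be the event that this bound and the bound on $\N\Omega$ both hold. On $\mathcal E$ we have $\N a\le2\Theta^2$.

Let $z\in\C$ and $u\in\C^n$, put $v=S^{\HH}u$, and let $\lambda_j$ be an eigenvalue nearest to $z$.
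All other eigenvalues are at distance at least $1/(2\Theta)$ from $z$.
If $v'$ is $v$ with its $j$-th entry removed, then on $\mathcal E$
\[
\N{v'}\le2\Theta\N{u^{\HH}(A-zI)},\qquad|v_j|\le\Theta^2\big(\N{u^{\HH}B}+2\Theta^2\N{v'}\big),\qquad\N u\le\Theta\N v .
\]
We use these estimates for $|z|\le2\Theta$. For $|z|>2\Theta$ we have $\N{u^{\HH}(A-zI)}\ge\frac14(1+|z|)\N u$ directly.
So there is $h=\Theta^c$ such that on $\mathcal E$
\begin{equation}\label{eq:hautus}
\N u\le h\Big(\frac{\N{u^{\HH}(A-zI)}}{1+|z|}+\N{u^{\HH}B}\Big)\qquad\text{for all }u,z .
\end{equation}

\emph{Step 3: approximate left null vectors.}
Let $p(z)=\mu\prod_{i=1}^k(z-\theta_i)$ with $\mu\ne0$ and $k<d$.
The Euclidean norm $\N p$ of its coefficients is at most $|\mu|\prod_i(1+|\theta_i|)$.
Put $u_0=u$ and $u_i^{\HH}=u_{i-1}^{\HH}(A-\theta_iI)/(1+|\theta_i|)$.
Then $u_i^{\HH}=u^{\HH}p_i(A)$, where $p_i$ has degree less than $d$ and the moduli of its coefficients sum to at most $1$.
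Hence $\N{u_i^{\HH}B}\le\N{u^{\HH}\Upsilon}$.
Applying \eqref{eq:hautus} $k$ times gives
\[
\N u\le h^d\,\frac{\N{u^{\HH}p(A)}}{\N p}+dh^d\N{u^{\HH}\Upsilon}.
\]
Each row of $Y(u,w)$ has the form $u^{\HH}p(A)$ with $\deg p<d$, and the squared norms of these $s$ polynomials sum to $\N w^2$.
Therefore, on $\mathcal E$ and for unit vectors $u,w$,
\begin{equation}\label{eq:nondeg}
\N{u^{\HH}\Upsilon}\le\frac1{2dh^d}\quad\Longrightarrow\quad\N{Y(u,w)}_{\mathrm F}\ge\frac1{2h^d}.
\end{equation}

\emph{Step 4: the smallest singular value.}
For $0<\tau\le1/(2dh^d)$ let $\psi(\xi)=\log\det(I+\tau^{-2}\Upsilon\Upsilon^{\HH})$.
Since $\Upsilon=\Upsilon(A,B_0)+\sum_i\xi_i\Upsilon_i$, differentiation gives
\[
\frac{\partial^2\psi}{\partial\xi_i\,\partial\bar\xi_i}
=\tau^2\tr\big[\Upsilon_i^{\HH}(\tau^2I+\Upsilon\Upsilon^{\HH})^{-1}\Upsilon_i(\tau^2I+\Upsilon^{\HH}\Upsilon)^{-1}\big]\ge0 .
\]
Let $\chi$ be the sum of these quantities over $i$.
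Suppose that $\mathcal E$ holds and $\sigma_{\min}(\Upsilon)\le\tau$, and let $u,w$ be corresponding left and right unit singular vectors.
The two inverses above dominate $uu^{\HH}/(2\tau^2)$ and $ww^{\HH}/(2\tau^2)$, respectively.
By \eqref{eq:sample} and \eqref{eq:nondeg},
\[
\chi\ge\frac1{4\tau^2}\sum_i|u^{\HH}\Upsilon_iw|^2\ge\frac{\beta^2}{16h^{2d}\tau^2}.
\]
On the other hand, $\psi$ is smooth, its first two derivatives grow at most polynomially, and $0\le\psi\le2n\N\Upsilon/\tau$.
Integrate by parts twice against the density $\pi^{-N}e^{-\N\xi^2}$, and use that $\N\xi^2$ has mean $N$ and variance $N$:
\[
\E\chi=\E\big[(\N\xi^2-N)\psi\big]\le\frac{2n\sqrt N}{\tau}\big(\E\N\Upsilon^2\big)^{1/2}\le\frac{\Theta^{cd}}{\tau}.
\]
By Markov's inequality, the probability that $\mathcal E$ holds and $\sigma_{\min}(\Upsilon)\le\tau$ is at most $\Theta^{cd}\tau$.
A suitable $\tau=\Theta^{-O(d)}$ makes this at most $0.01$.
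The four exceptional events have total probability at most $0.04$.
\end{proof}

\end{document}
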